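# Global Convergence and a Sharp Region of Acceleration for Damped Dynamical Systems on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the damped Lagrange system of Gulliksson, Oleynik, Ögren and Bakhshandeh-Chamazkoti. For every analytic objective and every stiffness matrix, we determine which solutions exist for all time and prove that all of them converge. For the eigenvalue problem we prove a non-asymptotic rate proportional to the square root of the spectral gap. It holds on the whole ball $\|\sin\Theta\|_F<1$ around the wanted subspace, and this radius is sharp. The same is proved for a symplectic Euler method with constant parameters.

**Keywords:** Damped dynamical systems; Stiefel manifold; Acceleration; Neumann system.

## 1 Introduction

In [1] a function is minimized over matrices with orthonormal columns by a second-order damped system, in which the constraint error is itself a damped oscillator with stiffness matrix $K$. The main results, Theorems 8.1 and 10.1 there, state local asymptotic stability for the eigenvalue and Procrustes problems when all entries of $K$ are equal. General $K$ and the choice of parameters are left open. We improve this in three steps.

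1. Theorem 4.1 gives global convergence for all analytic objectives and all $K$. It also characterizes the stable equilibria and gives the asymptotic rate.
2. Theorems 5.1 and 5.2 are our main results. For the eigenvalue problem they give an explicit region of attraction, which for starts at rest is independent of the gap $\delta$, and a non-asymptotic rate of order $\sqrt\delta$.
3. Theorem 6.1 gives the same rate in discrete time.

Convergence from infeasible starts is known for the first-order landing flow, see [2]. For other constrained systems with momentum, see [3] for convergence to the stationary set from feasible starts, [4] for local accelerated rates, and [5] for sublinear stationarity bounds. The closest result on the eigenvalue problem is [6], where a Nesterov-type method is accelerated when started within $\mathcal O(\delta^{3/4})$ of the solution. We replace this shrinking neighbourhood by the largest ball that contains no other critical subspace. For one eigenvector, that ball contains almost every start. Lanczos and Chebyshev iterations attain the square-root rate by polynomial filtering, and we do not claim to improve on them.

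## 2 Optimizing on the Stiefel Manifold

Let $F:\mathbb R^{n\times p}\to\mathbb R$, $p<n$, be real analytic with gradient $G$. We minimize $F$ on $\mathrm{St}(n,p)=\{X:X^\top X=I\}$. Inner products and unmarked norms are Frobenius, and $[Y,Z]=YZ-ZY$. The letter $c$ denotes positive constants that may change from line to line.

For $X$ of full rank put $S=X^\top X$ and $C=\frac12(S-I)$. Define the symmetric matrix $M_0$ and the residual $R$ by
$$SM_0+M_0S=-G^\top X-X^\top G,\qquad R=G+XM_0 .$$
Then
$$X^\top R+R^\top X=0. \tag{1}$$
On the manifold, $R$ is the projected gradient, so the KKT points are given by $R=0$, $C=0$. At such a point $\hat X$, (1) shows that $\mathrm dR(\hat X)$ takes values in the tangent space. Its restriction $\mathcal H$ to that space is the reduced Hessian, with quadratic form $\langle Z,\mathrm dG(Z)+ZM_0\rangle$.

## 3 The Damped Dynamical System

Let $\eta>0$, and let $K$ be symmetric with positive entries. The system of [1], defined for $X$ of full rank, is
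$$
\begin{aligned}
&\dot X=V,\qquad \dot V=-\eta V-G-XM,\\
&SM+MS=K\odot(S-I)-G^\top X-X^\top G+2V^\top V,
\end{aligned}\tag{2}
$$
where $\odot$ is the entrywise product. With $M_1=M-M_0$ it reads
$$\dot V=-\eta V-R-XM_1,\qquad SM_1+M_1S=2K\odot C+2V^\top V. \tag{3}$$
Differentiating $S$ twice gives an equation of Baumgarte's type [7],
$$\ddot S+\eta\dot S+K\odot(S-I)=0. \tag{4}$$

Let $\Sigma(t)$ solve the linear equation (4) with $\Sigma(0)=X_0^\top X_0$ and $\dot\Sigma(0)=X_0^\top V_0+V_0^\top X_0$. We call $(X_0,V_0)$ *admissible* if $\Sigma(t)\succ0$ for all $t\ge0$. Since (4) is exponentially stable, the admissible states form an open set. This set does not depend on $F$.

**Lemma 3.1.** *A solution of (2) exists for all $t\ge0$ if and only if its initial state is admissible. It then stays in a compact set of full-rank states.*

*Proof.* Necessity follows from $S=\Sigma$. For an admissible state, $S$ stays in a compact set of positive definite matrices, so $\|M\|\le c(1+\|V\|^2)$. Moreover,
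$$\tfrac12\tfrac{d}{dt}\|V\|^2=-\eta\|V\|^2-\langle G,V\rangle-\langle M,\dot C\rangle. \tag{5}$$
Thus $y=1+\|V\|^2$ satisfies $\dot y\le(-\eta+c\|\dot C\|)y+c$. Since $\|\dot C\|$ is integrable, $y$ is bounded. ∎

Let $\varphi_\nu$ solve $\ddot\varphi+\eta\dot\varphi+\nu\varphi=0$ with $\varphi(0)=1$, $\dot\varphi(0)=0$. If $V_0=0$ and $K_{ij}=\nu$, then
$$\Sigma=(1-\varphi_\nu)I+\varphi_\nu X_0^\top X_0. \tag{6}$$
For $\nu\le\eta^2/4$ we have $0<\varphi_\nu\le1$ and $-\eta\varphi_\nu\le\dot\varphi_\nu\le0$. In that case every full-rank start at rest is admissible.

## 4 Convergence and Asymptotic Stability

We use two known results.

* **Łojasiewicz inequality** [8]. If $\mathcal L$ is analytic near $\hat z$, then $|\mathcal L(z)-\mathcal L(\hat z)|^\vartheta\le c\|\nabla\mathcal L(z)\|$ near $\hat z$, for some $\vartheta\in(0,1)$.
* **Centre-stable manifold theorem** [9, Theorem III.7]. Suppose the Jacobian of a local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small enough neighbourhood lie on a $C^1$ submanifold of positive codimension.

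The first lemma combines Fletcher's penalty function [10] with the cross term of Haraux and Jendoubi [11]. Write $z=(X,V)$ and $\zeta^2=\|V\|^2+\|R\|^2+\|C\|^2$.

**Lemma 4.1.** *For every compact set of full-rank states there is an analytic function $\mathcal L$ such that, on this set,*
$$\dot{\mathcal L}\le-\zeta^2/c,\qquad \|\nabla\mathcal L\|+\|\dot z\|\le c\zeta .$$
*If $\hat X$ is a local minimizer of $F$ on $\mathrm{St}(n,p)$, then $\mathcal L$ can also be chosen to have a local minimum at $(\hat X,0)$.*

*Proof.* Put $\chi^2=\|C\|^2+\|\dot C\|^2$, where $\dot C=\frac12(X^\top V+V^\top X)$. By (4), there is a positive definite quadratic form $\mathcal Q(C,\dot C)$ with $\dot{\mathcal Q}=-\chi^2$. Let
$$\mathcal L=\tfrac12\|V\|^2+F+\langle M_0,C\rangle+\epsilon\langle R,V\rangle+\omega\mathcal Q .$$
By (3) and (5), the first three terms have derivative
$$-\eta\|V\|^2-\langle M_1,\dot C\rangle+\langle \mathrm dM_0(V),C\rangle\le-\tfrac\eta2\|V\|^2+c\chi^2 .$$
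By (1), $\langle R,XM_1\rangle=0$, so $\frac d{dt}\langle R,V\rangle\le-\frac12\|R\|^2+c\|V\|^2$. The first inequality follows for all small $\epsilon>0$ and large $\omega$. The second holds because $\nabla(F+\langle M_0,C\rangle)=R+\mathcal O(\|C\|)$.

For the last claim let $Y=XS^{-1/2}$. The difference $X-Y=\mathcal O(\|C\|)$ is normal at $Y$, while $R(Y)$ is tangent. Hence $F+\langle M_0,C\rangle=F(Y)+\mathcal O(\|C\|^2)$. Near $\hat X$ we have $\|R(Y)\|^2\le c(F(Y)-F(\hat X))$, since a short gradient step from $Y$ cannot go below $F(\hat X)$. Using $\frac12\|V\|^2+\epsilon\langle R,V\rangle\ge-\frac{\epsilon^2}2\|R\|^2$, we get
$$\mathcal L-F(\hat X)\ge(1-c\epsilon^2)(F(Y)-F(\hat X))-c\|C\|^2+\omega\mathcal Q\ge0$$
for small $\epsilon$ and large $\omega$. ∎

**Lemma 4.2.** *At a KKT point, the Jacobian of (2) has the eigenvalues $-\eta/2\pm\sqrt{\eta^2/4-\mu}$, where $\mu$ runs through the eigenvalues of $\mathcal H$ and the numbers $K_{ij}$, $i\le j$.*

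*Proof.* By (3), the linearization is $\ddot Z+\eta\dot Z+\mathcal JZ=0$ with
$$\mathcal JZ=\mathrm dR(Z)+\tfrac12\hat X\big(K\odot(\hat X^\top Z+Z^\top\hat X)\big).$$
On the tangent space $\mathcal J=\mathcal H$. A normal vector $\hat XY$, with $Y$ symmetric, is mapped to $\hat X(K\odot Y)$ plus a tangent vector. Thus $\mathcal J$ is block triangular with the stated eigenvalues $\mu$. ∎

**Theorem 4.1.** *For all $\eta$ and $K$ the following hold.*

1. *Every admissible solution converges to some $(\hat X,0)$, where $\hat X$ is a KKT point.*
2. *Such an equilibrium is Lyapunov stable if and only if $\hat X$ is a local minimizer. It is asymptotically stable if and only if $\hat X$ is a strict local minimizer.*
3. *For almost every admissible initial state, $\mathcal H\succeq0$ at the limit.*
4. *Suppose that $\mathcal H\succeq0$ at the limit and that the nearby KKT points form a manifold with tangent space $\ker\mathcal H$. Let $\mu$ be the least of the $K_{ij}$ and the positive eigenvalues of $\mathcal H$. Then the error is $\mathcal O(e^{-\rho' t})$ for every $\rho'<\rho:=\Re\big(\eta/2-\sqrt{\eta^2/4-\mu}\big)$.*

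*Proof.* Let $\hat z$ be an accumulation point of the solution. Then $\mathcal L$ decreases to $\mathcal L(\hat z)$. Unless the solution is stationary, Lemma 4.1 and the Łojasiewicz inequality give
$$\|\dot z\|\le-c\,\tfrac d{dt}\big(\mathcal L-\mathcal L(\hat z)\big)^{1-\vartheta} \tag{7}$$
in a ball around $\hat z$. Once the solution is close enough to $\hat z$, it therefore stays in the ball and has finite length. Since $\int\zeta^2dt<\infty$, the limit has $\zeta=0$. This proves part 1.

For part 2 we follow the argument for gradient flows in [12]. At a local minimizer, (7) applies to all nearby solutions and gives stability. Next, by the Łojasiewicz inequality on the manifold, all KKT points near $\hat X$ have the value $F(\hat X)$. If $\hat X$ is not a local minimizer, start at rest at a nearby feasible point with a smaller value. By (5), the limit also has a smaller value, so the solution leaves a fixed neighbourhood of $\hat X$. Finally, a local minimizer is strict exactly when it is an isolated KKT point. With part 1 this gives the second equivalence.

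For part 3 we argue as in [13]. If $\mathcal H$ has a negative eigenvalue, then the Jacobian has a positive one. Cover all such equilibria by countably many neighbourhoods from the centre-stable manifold theorem, applied to the time-one map. The states converging to them lie in countably many preimages of null sets under local diffeomorphisms, so they form a null set.

For part 4 choose coordinates $(x,y)$ in which the equilibria are $y=0$. Along the solution, $\dot x=\mathcal O(\|y\|)$ and $\dot y=(\Lambda+o(1))y$, where $\Lambda$ carries the nonzero eigenvalues of the Jacobian. By Lemma 4.2 their real parts are at most $-\rho$. ∎

The theorem applies in particular to the Procrustes objective $\frac12\|AX-B\|^2$. It also determines the asymptotically best parameters. If $\mu_0$ is the least positive eigenvalue of $\mathcal H$, then $\rho\le\sqrt{\mu_0}$, with equality exactly when $\eta=2\sqrt{\mu_0}$ and all $K_{ij}\ge\mu_0$.

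## 5 The Eigenvalue Problem for the Lagrange Formulation

Let $F(X)=\frac12\operatorname{tr}X^\top AX$, where $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Put
$$\delta=\lambda_{p+1}-\lambda_p,\qquad L=\lambda_n-\lambda_1,$$
and assume $\delta>0$ unless stated otherwise. Let $\mathcal M$ be the set of global minimizers and $F_*$ the minimum.

A KKT point spans an invariant subspace. There $\mathcal H$ has the eigenvalues $\lambda_j-\lambda_i$, where $\lambda_i$ belongs to the subspace and $\lambda_j$ to its complement, and $p(p-1)/2$ zeros from rotations of the columns. By Theorem 4.1, almost every admissible solution converges to a point of $\mathcal M$, and $\mathcal M\times\{0\}$ is asymptotically stable. For $p\ge2$ no single minimizer is asymptotically stable, so Theorem 8.1 of [1] has to be read as a statement about this set.

Adding a multiple of $I$ to $A$ only shifts $M$. We may therefore assume that $A=\operatorname{diag}(A_1,A_2)$ is diagonal, with $A_1\preceq0\preceq A_2$ and $A_1$ of size $p$. Subscripts $1,2$ denote the corresponding blocks. For $(n-p)\times p$ matrices define
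$$\mathcal AY=A_2Y-YA_1,\qquad \|Y\|_{-1}^2=\langle Y,\mathcal A^{-1}Y\rangle .$$
The spectrum of $\mathcal A$ lies in $[\delta,L]$. Let $\theta_i$ be the principal angles between the range of $X$ and $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_p)$, and put
$$x_i=\sin^2\theta_i,\qquad d=d(X)=\sum_ix_i=\|\sin\Theta\|^2 .$$

### 5.1 The Region of Attraction

On the manifold and without damping, (2) is the integrable Neumann system, see [14, 15]. For $p=1$ the quantity below then reduces to one minus an Uhlenbeck integral. We show that it can still be controlled under damping and away from the manifold.

**Lemma 5.1.** *Let $\Psi=VX^\top-XV^\top$ and $\mathcal I=\operatorname{tr}(X_2SX_2^\top)+\|\Psi_{21}\|_{-1}^2$. Along (2),*
$$\dot\Psi=-\eta\Psi-[A,XX^\top],\qquad \dot{\mathcal I}=-2\eta\|\Psi_{21}\|_{-1}^2+2\operatorname{tr}(X_2\dot SX_2^\top).$$

*Proof.* The first identity holds because the two terms $XMX^\top$ cancel. It gives
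$$\tfrac d{dt}\|\Psi_{21}\|_{-1}^2=-2\eta\|\Psi_{21}\|_{-1}^2-2\langle\Psi_{21},X_2X_1^\top\rangle .$$
Since $\Psi_{22}$ is skew,
$$\langle\Psi_{21},X_2X_1^\top\rangle=\operatorname{tr}(\Psi XX^\top)_{22}=\operatorname{tr}(V_2SX_2^\top)-\tfrac12\operatorname{tr}(X_2\dot SX_2^\top).$$
Now add $\frac d{dt}\operatorname{tr}(X_2SX_2^\top)=2\operatorname{tr}(V_2SX_2^\top)+\operatorname{tr}(X_2\dot SX_2^\top)$. ∎

For an admissible state define
$$\gamma(t)=\max\{-\eta,\lambda_{\max}(\Sigma^{-1}\dot\Sigma)\},\qquad q=\mathcal I(0)\exp\Big(2\int_0^\infty\gamma\,dt\Big).$$
Only the linear equation (4) has to be solved to find $q$.

**Theorem 5.1.** *For all $\eta$ and $K$, every admissible solution with $q<1$ converges to a global minimizer. This includes the following starts with $V_0=0$.*

1. *$X_0\in\mathrm{St}(n,p)$ and $d(X_0)<1$.*
2. *$K_{ij}=\nu\le\eta^2/4$ and $\|(X_0)_2X_0^\top\|<\sigma_{\min}(X_0)^2$. For $p=1$ this says $\mathbf e_1^\top X_0\neq0$, which is also necessary.*

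*Proof.* We have $\dot S\preceq\gamma S$ and $-\eta\le\gamma$, so $\dot{\mathcal I}\le2\gamma\mathcal I$. The limit therefore has $d(\hat X)\le q$. Since $\delta>0$, an invariant subspace has only the angles $0$ and $\pi/2$. Thus $d(\hat X)$ is an integer, and it must be zero.

In case 1, $\gamma=0$ and $q=d(X_0)$. In case 2, (6) shows that $\Sigma^{-1}\dot\Sigma$ has the eigenvalues $\dot\varphi_\nu(s-1)/(1+\varphi_\nu(s-1))$, where $s$ is an eigenvalue of $X_0^\top X_0$. These are at least $-\eta$ and nonincreasing in $s$. Hence $\int\gamma\,dt=-\log\sigma_{\min}(X_0)^2$ and $q=\|(X_0)_2X_0^\top\|^2/\sigma_{\min}(X_0)^4$. For necessity, a row of $X$ that starts at rest at zero remains zero. ∎

### 5.2 The Rate of Convergence

Let $P$ be the orthogonal projector onto the range of $X$. Then $d=\operatorname{tr}P_{22}$ and $\|P_{21}\|^2=\sum x_i(1-x_i)$. We call a skew $n\times n$ matrix $\Phi$ *tangent at $P$* if $P\Phi P=(I-P)\Phi(I-P)=0$. For such a pair put
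$$W=\Phi_{21},\qquad g=\operatorname{tr}AP-\operatorname{tr}A_1,\qquad v=\tfrac12\|\Phi\|^2,\qquad \kappa=\|W\|_{-1}^2 .$$
On the manifold, $g=2(F-F_*)$. If $m:=\min_i(1-x_i)>0$, the range of $P$ equals that of $\binom IZ$ for a unique $Z$. We then put
$$r=-\langle W,Z\rangle,\qquad U=\Phi_{11}-W^\top Z,\qquad \tau^2=\sum_{i\ne j}\tan^2\theta_i\tan^2\theta_j .$$
The first identity below is a form of the weak convexity found in [16].

**Lemma 5.2.** *If $m>0$, then*

* (a) $\langle\mathcal AP_{21},Z\rangle=g$, $\ \delta d\le g\le Ld$, *and* $\|[A,P]\|^2\le4Lg$;
* (b) $mr^2\le\kappa g$ *and* $\delta r^2\le g(v+r^2)$;
* (c) $\langle W,W+\Phi_{22}Z-ZU\rangle\le r^2+(1+\tau)v$;
* (d) $\|W^\top Z\|^2$ *and* $\|WZ^\top\|^2$ *are at most* $r^2+(1+\tau)^2v$;
* (e) $(2-d)\tau^2\le2\sum_ix_i(d-x_i)/(1-x_i)$.

*Proof.* Take a singular value decomposition $Z=\sum t_ia_ib_i^\top$, where $t_i=\tan\theta_i$. Then $P_{21}=\sum\sin\theta_i\cos\theta_i\,a_ib_i^\top$. With $\ell_i=a_i^\top A_2a_i-b_i^\top A_1b_i\in[\delta,L]$, we get
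$$g=\sum x_i\ell_i=\langle\mathcal AP_{21},Z\rangle,\qquad\langle Z,\mathcal AZ\rangle=\sum t_i^2\ell_i\le g/m .$$
For $P_*=\operatorname{diag}(I,0)$ we have $(P-P_*)^2=\operatorname{diag}(I-P_{11},P_{22})$, so $\|A(P-P_*)\|^2\le Lg$. Since $[A,P]=[A,P-P_*]$, this proves (a).

The first part of (b) is the Cauchy–Schwarz inequality. The second follows from $r^2\le d(v+r^2)$. This is trivial for $d\ge1$, and for $d<1$ it follows from $\|W\|^2\le v$ and $\|Z\|^2\le d/(1-d)$.

The tangency conditions are
$$W^\top Z-Z^\top W=\Phi_{11}+Z^\top\Phi_{22}Z,\qquad WZ^\top-ZW^\top=\Phi_{22}+Z\Phi_{11}Z^\top. \tag{8}$$
A skew matrix has zero diagonal in every orthonormal basis. Therefore
$$\|Z^\top\Phi_{22}Z\|\le\tau\|\Phi_{22}\|,\qquad\|Z\Phi_{11}Z^\top\|\le\tau\|\Phi_{11}\|.$$
With $w_{ij}=a_i^\top Wb_j$, we also have
$$\operatorname{tr}\big((W^\top Z)^2\big)-r^2=\sum_{i\ne j}t_it_j(w_{ij}w_{ji}-w_{ii}w_{jj})\le\tau\|W\|^2,$$
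because each minor is bounded by the product of the norms of its rows. By (8), the left side of (c) equals
$$v+\langle Z\Phi_{11}Z^\top,\Phi_{22}\rangle+\operatorname{tr}\big((W^\top Z)^2\big),$$
which gives (c). For (d), apply $\|N\|^2=\operatorname{tr}(N^2)+\frac12\|N-N^\top\|^2$ to $N=W^\top Z$ and $N=WZ^\top$, and use the same bounds.

Finally, multiply
$$\frac{2-d}{(1-x_i)(1-x_j)}\le\frac1{1-x_i}+\frac1{1-x_j}\qquad(i\ne j)$$
by $x_ix_j$ and sum to get (e). ∎

For $\Phi$ tangent at $P$, consider the vector field
$$\dot P=[\Phi,P],\qquad\dot\Phi=-\eta\Phi-[A,P]. \tag{9}$$
For symmetric $N$ we have $\operatorname{tr}N[\Phi,P]=\langle\Phi,[N,P]\rangle$. Hence the two energies $\mathcal E=g+v$ and $E=d+\kappa$ satisfy
$$\dot{\mathcal E}=-2\eta v,\qquad\dot E=-2\eta\kappa .$$
Near a saddle point $\mathcal E$ hardly decreases, but there $1-E$ grows exponentially. We therefore use the quotient
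$$\mathcal V=\frac H{1-E},\qquad H=\mathcal E-\frac\eta2r .$$

**Lemma 5.3.** *At every point with $E<1$ and $\eta^2\le\max\{\delta,\mathcal E\}$ we have $\frac12\mathcal E\le H\le\frac32\mathcal E$, and the derivative along (9) satisfies $\dot{\mathcal V}\le-\frac\eta6\mathcal V$.*

*Proof.* Since $\kappa+(1-E)=1-d\le m$, Lemma 5.2(b) gives
$$r^2\le g,\qquad r^2\le\frac{\kappa\mathcal E}{1-E},\qquad\eta^2r^2\le\mathcal E(v+r^2)\le\mathcal E^2 .$$
The bounds on $H$ follow. By (e), $\tau\le\sqrt2$.

Along (9) we have $\dot W=-\eta W-\mathcal AP_{21}$ and $\dot Z=W+\Phi_{22}Z-ZU$. Parts (a) and (c), together with $\eta|r|\le\frac12(\mathcal E+v+r^2)$, give
$$\dot r\ge g-\eta r-r^2-\tfrac52v\ge\tfrac12\mathcal E-4v-\tfrac32r^2 .$$
Consequently $\dot H\le-\frac\eta4\mathcal E+\frac34\eta r^2$, and
$$(1-E)\dot{\mathcal V}=\dot H-\frac{2\eta\kappa H}{1-E}\le\dot H-\eta r^2\le-\frac\eta4\mathcal E\le-\frac\eta6H .\qquad∎$$

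**Theorem 5.2.** *Let $V_0=0$.*

1. *Let $X_0\in\mathrm{St}(n,p)$ and $d(X_0)<1$. If $\eta\le\sqrt\delta$, then for every $K$ and all $t\ge0$,*
$$F(X(t))-F_*\le\frac{2\,(F(X_0)-F_*)}{1-d(X_0)}\,e^{-\eta t/6}. \tag{10}$$
*For arbitrary $\eta>0$ and $\delta\ge0$, (10) holds whenever its left side exceeds $\eta^2$.*

2. *Let $\eta=\sqrt\delta$, $\ \delta/4\le K_{ij}\le\delta$ and $\|X_0^\top X_0-I\|\le\frac12$. Then the start is admissible. If $q<1$, then, with an absolute constant $c$,*
$$\operatorname{dist}(X(t),\mathcal M)^2\le\Gamma^{c}e^{-\sqrt\delta\,t/6},\qquad\Gamma=\frac{2pL}{\delta(1-q)} .$$

*Proof.* The matrix $J=X^\top V-V^\top X$ satisfies
$$\dot J=-\eta J-[S,M]. \tag{11}$$

In part 1 we have $S=I$, so $J=0$ and $X^\top V=0$. Thus $\Psi$ is tangent at $P=XX^\top$, and $(P,\Psi)$ solves (9). Moreover $E\le d(X_0)<1$ and $r(0)=0$. Lemma 5.3 and $g\le2\mathcal V$ give (10). If the left side of (10) exceeds $\eta^2$, then $\mathcal E\ge\eta^2$ on $[0,t]$, so the lemma applies again. For $\delta=0$, replace $A_2$ by $A_2+sI$ and let $s\downarrow0$.

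In part 2, rescale time so that $\eta=\delta=1$. All constants below are absolute. Call a quantity *negligible* if it is bounded by $\Gamma^ce^{-t/4}$. The entries of $\Sigma-I$ are their initial values multiplied by $\varphi_{K_{ij}}(t)$. Hence $\|\Sigma-I\|\le\frac12$, the start is admissible, and
$$\|S-I\|+\|\dot S\|+|\gamma|\le ce^{-t/4}.$$
Now $\|M\|\le c(pL+\|V\|^2)$, so (5) and Grönwall's inequality give $\|V\|,\|M\|,\|\dot V\|\le\Gamma^c$. By (11), $J$ and $\dot J$ are negligible.

We have $P=XS^{-1}X^\top$ and $\dot P=[\Phi,P]$, where
$$\Phi=VS^{-1}X^\top-XS^{-1}V^\top-XS^{-1}JS^{-1}X^\top$$
is tangent at $P$. These formulas show that $P-XX^\top$, $\Phi-\Psi$, $\dot\Phi-\dot\Psi$ and $E-\mathcal I$ are negligible. By Lemma 5.1, $(P,\Phi)$ therefore satisfies (9) with a negligible error in the second equation.

Since $\mathcal I(t)\le q\exp(-2\int_t^\infty\gamma)\le q+ce^{-t/4}$, we get $1-E\ge(1-q)/2$ for $t\ge t_1=c\log\Gamma$. For these times $\|Z\|^2\le\Gamma$, so $\mathcal V$ and its gradient with respect to $\Phi$ are at most $\Gamma^c$. Lemma 5.3 now gives
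$$\dot{\mathcal V}\le-\mathcal V/6+\Gamma^ce^{-t/4}\qquad(t\ge t_1).$$
Hence $d\le2\mathcal V\le\Gamma^ce^{-t/6}$ for $t\ge t_1$. The bound on $d$ extends to $t\le t_1$ after increasing $c$. Finally, $\operatorname{dist}(X,\mathcal M)\le\|S-I\|+\sqrt{2d}$. ∎

### 5.3 Sharpness

By Lemma 4.2, no choice of $\eta$ and $K$ gives a linearized decay rate above $\sqrt\delta$. The bound $d(X_0)<1$ is also optimal, since $(\mathbf e_1,\dots,\mathbf e_{p-1},\mathbf e_{p+1})$ is a saddle point with $d=1$. One might still hope that, as for subspace iteration, it is enough that no angle equals $\pi/2$. This fails immediately outside the ball.

**Theorem 5.3.** *Let $n=4$, $p=2$, $\eta=1$ and $A=\operatorname{diag}(0,s,1+s,1+2s)$, with $s>0$ small. There are starts at rest on the manifold, with all $\theta_i<\pi/2$ and $d$ arbitrarily close to $1$, that converge to a saddle point.*

*Proof.* Write the range of $X$ as the span of $(1,y_{11},0,y_{21})^\top$ and $(0,y_{12},1,y_{22})^\top$. All angles are below $\pi/2$ exactly when $y_{12}\ne0$. After reordering the rows, $X=\binom IYN$ with $N$ invertible, and $X^\top\dot X=0$ gives $\dot NN^{-1}=-(I+Y^\top Y)^{-1}Y^\top\dot Y$. Multiplying the equation for $\ddot X$ by $(-Y\ \ I)$ yields
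$$\ddot Y+\dot Y+\begin{pmatrix}s&-1\\1+2s&s\end{pmatrix}\odot Y=2\dot Y(I+Y^\top Y)^{-1}Y^\top\dot Y .$$

The origin is hyperbolic. With $\sigma=(\sqrt5-1)/2$, its stable subspace is given by $u:=\dot y_{12}+(1+\sigma)y_{12}=0$. For small $\epsilon$, the stable manifold therefore contains a state at rest with $y_{11}=y_{21}=y_{22}=\epsilon$ and $y_{12}=\mathcal O(\epsilon^2)$. The corresponding solution $(Y,\dot Y)$ is uniformly $\mathcal O(\epsilon)$. After division by $\epsilon$, it tends pointwise to the linearized solution, which has $y_{12}\equiv0$.

We have $\dot u=\sigma u+f$, where $f$ is the $(1,2)$ entry of the right side. Since $u$ is bounded, dominated convergence gives
$$(1+\sigma)y_{12}(0)=-\int_0^\infty e^{-\sigma t}f\,dt=-2\epsilon^3\int_0^\infty e^{-\sigma t}\dot\varphi_s^2\,\varphi_{1+2s}\,dt+o(\epsilon^3).$$
As $s\to0$, $\dot\varphi_s/s\to e^{-t}-1$ boundedly. The last integral, divided by $s^2$, thus tends to
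$$\phi(\sigma)-2\phi(\sigma+1)+\phi(\sigma+2)>0.8-1+0.3>0,$$
where $\phi(z)=(z+1)/(z^2+z+1)$ is the Laplace transform of $\varphi_1$. For fixed small $s$, we conclude that $y_{12}(0)\ne0$ for all small $\epsilon>0$. The range of $X(t)$ converges to $\operatorname{span}(\mathbf e_1,\mathbf e_3)$, and $d(X_0)\to1$ as $\epsilon\to0$. ∎

## 6 The Symplectic Euler Method

Starting from $X_0\in\mathrm{St}(n,p)$ and $V_0=0$, consider
$$
\begin{aligned}
D_k&=(1-\eta h)V_k-h(I-X_kX_k^\top)AX_k,\\
X_{k+1}&=(X_k+hD_k)Q_k,\qquad Q_k=(I+h^2D_k^\top D_k)^{-1/2},\\
V_{k+1}&=(D_k-hX_kD_k^\top D_k)Q_k .
\end{aligned}\tag{12}
$$
The first two lines are the projected scheme of [1]. The third rotates the velocity together with $X_k$, so that $X_k^\top V_k=0$ for all $k$. Each step uses one product with $A$. For $p=1$ and $\eta=0$ this is Ragnisco's discrete Neumann system [17].

For the analysis we replace $(A,V,\eta)$ by $(h^2A,hV,h\eta)$, so that $h=1$. Assume $\eta<1$ and put
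$$\beta=1-\eta,\qquad\alpha=1-\eta/2,\qquad P_k=X_kX_k^\top,\qquad\Phi_k=D_kX_k^\top-X_kD_k^\top,\qquad\Phi_{-1}=0 .$$
Substitution in (12) gives $\Phi_k=V_{k+1}X_{k+1}^\top-X_{k+1}V_{k+1}^\top$. Thus $\Phi_k$ is tangent at both $P_k$ and $P_{k+1}$, and $\Phi_k=\beta\Phi_{k-1}-[A,P_k]$. With $\bar\Phi_k=\frac12(\Phi_{k-1}+\Phi_k)$, this becomes
$$\alpha\Phi_{k-1}=\bar\Phi_k+\tfrac12[A,P_k],\qquad\alpha\Phi_k=\beta\bar\Phi_k-\tfrac12[A,P_k]. \tag{13}$$
Let $d_k,m_k,g_k,v_k,\kappa_k,r_k,Z_k$ be the quantities of Section 5.2 for the pair $(P_k,\bar\Phi_k)$. Let $W_k=(\Phi_k)_{21}$ and $B_k=(P_k)_{21}$. Both energies have exact discrete counterparts,
$$
\begin{aligned}
E_k&=d_k-\langle W_{k-1},B_k\rangle+\alpha\|W_{k-1}\|_{-1}^2,\\
\mathcal E_k&=g_k-\tfrac12\langle\Phi_{k-1},[A,P_k]\rangle+\tfrac\alpha2\|\Phi_{k-1}\|^2 .
\end{aligned}
$$

**Lemma 6.1.** *We have $E_{k+1}=E_k-2\eta\kappa_k$ and $\mathcal E_{k+1}=\mathcal E_k-2\eta v_k$. Moreover,*
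$$E_k=d_k+\frac{\kappa_k-\frac14\langle B_k,\mathcal AB_k\rangle}\alpha,\qquad\mathcal E_k=g_k+\frac{v_k-\frac18\|[A,P_k]\|^2}\alpha. \tag{14}$$

*Proof.* Completing the squares and using the first part of (13) gives (14).

The invertible matrix $I+\Phi_k$ maps the range of $P_k$ onto that of $P_{k+1}$. By tangency, the images of the range and the kernel of $P_k$ are orthogonal. Hence $P_{k+1}(I+\Phi_k)=(I+\Phi_k)P_k$. For symmetric $N$ this gives
$$\operatorname{tr}N(P_{k+1}-P_k)=\tfrac12\langle\Phi_k,[N,P_k]+[N,P_{k+1}]\rangle .$$
Taking $N=\operatorname{diag}(0,I)$ and $N=A$, we obtain
$$E_{k+1}=d_k+\langle W_k,B_k\rangle+\alpha\|W_k\|_{-1}^2,\qquad\mathcal E_{k+1}=g_k+\tfrac12\langle\Phi_k,[A,P_k]\rangle+\tfrac\alpha2\|\Phi_k\|^2 .$$
By the second part of (13), these are the expressions (14) with $\kappa_k$ and $v_k$ multiplied by $\beta^2$. Finally, $(1-\beta^2)/\alpha=2\eta$. ∎

**Theorem 6.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $h^2L<c_0$, $\ 0<\eta\le\sqrt\delta$ and $d(X_0)<1$. Then the iterates (12) satisfy*
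$$F(X_k)-F_*\le\frac{3\,(F(X_0)-F_*)}{1-d(X_0)}\,(1-c_1\eta h)^k. \tag{15}$$
*For arbitrary $0<\eta\le\sqrt L$ and $\delta\ge0$, (15) holds whenever its left side exceeds $\eta^2$.*

*Proof.* We use the scaling $h=1$, so that $\eta^2\le L<c_0$, and take $c_0$ small. All implied constants are absolute. As before, the case $\delta=0$ follows by a limit.

*Step 1: the iterates stay in a good region.* By Lemma 6.1, $E_k\le d_0<1$. If $L/(4\alpha)\le\frac13$, then (14) gives, for every $i$,
$$0<1-E_k+\kappa_k\le1-d_k+\tfrac13\sum_jx_j(1-x_j)\le\tfrac43(1-x_i)-\tfrac23(d_k-x_i).$$
Hence $d_k\le\frac32$ and $d_k-x_i\le2(1-x_i)$, and
$$1-E_k+\kappa_k\le\tfrac43m_k,\qquad\|B_k\|^2\le3m_k,\qquad\|Z_k\|^2\le\frac3{2m_k}. \tag{16}$$
Lemma 5.2 now gives $\tau^2\le12$, $\ g_k\le\frac32L$, and
$$r_k^2\le\tfrac43g_k,\qquad r_k^2\le\frac{4\kappa_kg_k}{3(1-E_k)}. \tag{17}$$
Put $f_k=g_k+v_k$. By (14) and Lemma 5.2(a), $\mathcal E_k=(1+\mathcal O(\sqrt L))f_k$. Since $\mathcal E_k$ is nonincreasing,
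$$f_k\le2f_j\quad(j\le k),\qquad f_k\le2g_0\le2L. \tag{18}$$

*Step 2: the change in $Z$.* By (13), (16) and $\|(\bar\Phi_k)_{21}\|^2\le L\kappa_k$,
$$\|W_k\|\,\|Z_k\|=\mathcal O(\sqrt L),\qquad\|\Phi_k\|^2=\mathcal O(v_k+Lg_k)=\mathcal O(L).$$
Put $\xi^2=v_k+r_k^2+Lg_k$. By (13) and Lemma 5.2(a),
$$-\langle W_k,Z_k\rangle=(\beta r_k+g_k/2)/\alpha=\mathcal O(\xi).$$
Lemma 5.2(d), applied to $(P_k,\Phi_k)$, shows that $W_k^\top Z_k$ and $W_kZ_k^\top$ are $\mathcal O(\xi)$. Thus $U=(\Phi_k)_{11}-W_k^\top Z_k$ satisfies both $\|U\|=\mathcal O(\xi)$ and $\|U\|\le\frac12$. Applying $I+\Phi_k$ to $\binom I{Z_k}$ gives
$$Z_{k+1}-Z_k=\big(W_k+(\Phi_k)_{22}Z_k-Z_kU\big)(I+U)^{-1}.$$
Take the inner product with $W_k$. The first and third terms contribute $\mathcal O(\xi^2)$. The second contributes
$$\langle W_kZ_k^\top,(\Phi_k)_{22}\rangle+\mathcal O(\|W_k\|\|Z_k\|\|\Phi_k\|\|U\|)=\mathcal O(\xi^2).$$
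Hence $\langle W_k,Z_{k+1}-Z_k\rangle=\mathcal O(\xi^2)$.

*Step 3: contraction.* Suppose that $\eta^2\le\max\{\delta,f_k\}$. Lemma 5.2(b) and (17) give $\eta^2r_k^2\le f_k(v_k+r_k^2)\le2f_k^2$. Define
$$u_k=-\langle W_{k-1},Z_k\rangle=(r_k-g_k/2)/\alpha .$$
Then $\eta|u_k|=\mathcal O(f_k)$. By Step 2, for small $c_0$ and an absolute constant $c_2$,
$$u_{k+1}-u_k=\frac{g_k-\eta r_k}\alpha-\langle W_k,Z_{k+1}-Z_k\rangle\ge\tfrac12f_k-c_2(v_k+r_k^2).$$
Let $H_k=\mathcal E_k-\epsilon\eta u_k$. Choose the absolute constant $\epsilon\in(0,1)$ so small that $\frac12f_k\le H_k\le2f_k$ and $\epsilon c_2\le\frac38$. Lemma 6.1 and (17) give
$$H_{k+1}\le H_k-\frac{\epsilon\eta}2f_k+\frac38\eta r_k^2\le H_k\Big(1-\frac{\epsilon\eta}4+\frac{\eta\kappa_k}{1-E_k}\Big)\le\Big(1-\frac{\epsilon\eta}4\Big)\frac{1-E_{k+1}}{1-E_k}\,H_k .$$

If $\eta^2\le\delta$, this holds at every step. If instead $g_k>2\eta^2$, then by (18) it holds at all steps $j\le k$. In both cases we iterate it and use $H_0=g_0$, $E_0=d_0$, $1-E_k\le\frac43$ and $g_k\le2H_k$. This proves (15) with $c_1=\epsilon/4$. ∎

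With $\eta=\sqrt\delta$ and $h=\sqrt{c_0/(2L)}$, the accuracy $d(X_k)\le\varepsilon<1$ is reached in
$$\mathcal O\Big(\sqrt{L/\delta}\,\log\frac{3L}{\delta\,\varepsilon\,(1-d(X_0))}\Big)$$
steps. For $p=1$ we have $1-d(X_0)=(\mathbf e_1^\top X_0)^2$, so the bound holds for every start that is not orthogonal to the wanted eigenvector.

## 7 Summary and Outlook

The damped Lagrange system converges whenever its Gram matrix stays positive definite, and this is decided by a linear equation. For the eigenvalue problem, an integral of the undamped system becomes a second Lyapunov function. It gives accelerated convergence with constant damping on a sharp ball, in continuous and in discrete time.

Two questions remain open here. For $p\ge2$ and starts outside our region, we have proved convergence to a minimizer for almost all admissible states and found the asymptotic rate, but we have no bound on the transient. Also, Theorem 6.1 concerns the projected scheme, and we have not proved a corresponding bound for the discretization with damped constraints.

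## References

1. M. Gulliksson, A. Oleynik, M. Ögren, R. Bakhshandeh-Chamazkoti, *Linear algebra problems solved by using damped dynamical systems on the Stiefel manifold*, arXiv:2510.10535.
2. B. Gao, S. Vary, P. Ablin, P.-A. Absil, *Optimization flows landing on the Stiefel manifold*, IFAC-PapersOnLine 55 (2022).
3. M. Muehlebach, M. I. Jordan, *Accelerated first-order optimization under nonlinear constraints*, arXiv:2302.00316.
4. Q. Du, B. Shi, *Convergence analysis of the discrete constrained saddle dynamics and their momentum variants*, arXiv:2601.22341.
5. Y. Zeng, Q. Deng, D. Ge, Y. Ye, *Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold*, arXiv:2610.41406.
6. F. Alimisis, S. Vary, B. Vandereycken, *A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem*, arXiv:2406.18433.
7. J. Baumgarte, *Stabilization of constraints and integrals of motion in dynamical systems*, Comput. Methods Appl. Mech. Engrg. 1 (1972).
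8. S. Łojasiewicz, *Ensembles semi-analytiques*, IHES, 1965.
9. M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
10. R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, North-Holland, 1970.
11. A. Haraux, M. A. Jendoubi, *Convergence of solutions of second-order gradient-like systems with analytic nonlinearities*, J. Differential Equations 144 (1998).
12. P.-A. Absil, K. Kurdyka, *On the stable equilibrium points of gradient systems*, Systems Control Lett. 55 (2006).
13. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. 176 (2019).
14. J. Moser, *Various aspects of integrable Hamiltonian systems*, in Dynamical Systems, Progr. Math. 8, Birkhäuser, 1980.
15. Yu. N. Fedorov, B. Jovanović, *Geodesic flows and Neumann systems on Stiefel varieties: geometry and integrability*, arXiv:1011.1835.
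16. F. Alimisis, B. Vandereycken, *Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent*, arXiv:2209.03480.
17. O. Ragnisco, *A discrete Neumann system*, Phys. Lett. A 167 (1992).
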